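\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ls}{\mathrm{ls}}
\newcommand{\zOP}{\zeta_{\mathsf{OP}}}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\QI}{\ensuremath{(\mathsf{QI})}}
\newcommand{\OP}{\ensuremath{(\mathsf{OptPersp})}}
\newcommand{\Las}[1]{\ensuremath{(\mathsf{Las}_{#1})}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\range}{range}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title[Perspective formulation vs. Lasserre's hierarchy]{The exact range of equivalence of the optimal perspective formulation and Lasserre's hierarchy for quadratic programs with indicator variables}
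\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For convex quadratic optimization with indicators, the optimal perspective formulation is known to be equivalent to Shor's SDP, the first level of Lasserre's hierarchy. For every positive semidefinite matrix, we determine exactly how many levels this equivalence lasts. For a generic $n\times n$ matrix of rank $m<n$ and no localized sign constraints, the answer is $\lfloor (n-m+1)/2\rfloor$. We also find the worst-case level at which the hierarchy becomes exact.
\end{abstract}

\maketitle

\section{Introduction}

Given $a,b\in\R^n$, a positive semidefinite (PSD) matrix $Q\in\R^{n\times n}$, an index set $P\subseteq[n]:=\{1,\dots,n\}$ and a closed convex set $\X\subseteq\R^{2n}$ of side constraints, we study the problem
\begin{align*}
\min\;& f(x,y):=a'x+b'y+y'Qy\\
\QI\qquad\text{s.t.}\;& y_i(1-x_i)=0 &&\forall i\in[n]\\
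& x\in\{0,1\}^n,\quad y_P\ge0,\quad (x,y)\in\X.
\end{align*}
Best subset selection in regression is an example with $P=\emptyset$, and its nonnegative version is an example with $P=[n]$.

The standard tool for relaxing \QI{} is the perspective reformulation \cite{FG,GL}. Dong, Chen and Linderoth \cite{DCL} express the best relaxation of this type as a semidefinite program (SDP), called the optimal perspective formulation. Han, G\'omez and Atamt\"urk \cite[Theorem~1]{HGA} prove that it is equivalent to the larger SDP of Shor. Recently, Hou et al.\ \cite{HNTW} obtained a related result for cardinality-constrained problems. They reduce the SDP--RLT relaxation to a matrix variable of order $n+1$, and show that for sparse ridge regression it coincides with the optimal perspective formulation. These equivalences concern moments of degree two. Stronger relaxations have been derived from convex hull descriptions \cite{AG,WAGK}.

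A general way to strengthen Shor's SDP is to climb Lasserre's hierarchy \cite{Lasserre}, of which it is the first level. For the cut polytope, level $\lceil n/2\rceil$ is necessary \cite{Laurent} and sufficient \cite{FSP} for exactness, and constrained binary problems may require level $n$ \cite{Cheung,KLM}. We are not aware of sharp results of this kind for \QI, or of a characterization of the levels that improve on the perspective bound.

In this paper we extend the theorem of \cite{HGA} to all levels for which it is true. Theorem~\ref{thm:main} gives, for every $Q$ and $P$, the last level that is equivalent to the optimal perspective formulation, both for arbitrary data and for least squares data. As in \cite{HGA}, the set $\X$ is imposed on the first moments. Three special cases illustrate the result.
\begin{itemize}
\item If $P=\emptyset$ and $Q$ is generic of rank $m<n$, the equivalence holds up to level $\lfloor(n-m+1)/2\rfloor$ and no further. This includes the model of \cite{HGA} when $y\ge0$ is treated as a side constraint.
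\item For least squares with a Gaussian design and $o(n)$ observations, it holds with high probability up to level $(\frac12-o(1))n$, even if each constraint $y_i\ge0$ has its own localizing matrix.
\item If $Q$ is positive definite and not diagonal, it fails at level two.
\end{itemize}
Theorem~\ref{thm:exact} describes the other end of the hierarchy. Without side constraints, the worst-case level of exactness is $\lfloor n/2\rfloor+1$ if $P=\emptyset$, and $n$ otherwise.

\subsection*{Notation}
We write $e_i$ for the unit vectors, $\one$ for the vector of ones, and $Q^\dagger$ for the pseudoinverse of $Q$. For $S\subseteq[n]$, the matrix $I_S$ has columns $e_i$, $i\in S$, and $\R^S$ is their span. We put $z_i=1-x_i$, $x^S=\prod_{i\in S}x_i$ and $z^S=\prod_{i\in S}z_i$. For $p=\sum_Sc_Sz^S$, let $p[U]=\sum_{S\subseteq U}c_S$ be its value when $z$ is the incidence vector of $U$. By M\"obius inversion,
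\begin{equation}\label{eq:mobius}
c_S=\sum_{U\subseteq S}(-1)^{|S\setminus U|}p[U].
\end{equation}
We add constants to $f$ when convenient. We also use Finsler's lemma: if $q_0,q_1$ are quadratic forms on a finite-dimensional space, $q_1$ is PSD, and $q_0$ is positive definite on the null space of $q_1$, then $q_0+tq_1$ is positive definite for all large $t$.

\section{Optimal perspective formulation vs. Lasserre's hierarchy}

We begin with the relaxations and the statement of the equivalence. Three auxiliary steps follow, and then the proof.

\subsection{The formulations and the main result}
The optimal perspective formulation \cite{DCL} is
\begin{align*}
\zOP:=\inf\;& a'x+b'y+\ip{Q}{Y}\\
\OP\qquad\text{s.t.}\;& Y\succeq yy'\\
& y_i^2\le Y_{ii}x_i&&\forall i\in[n]\\
& 0\le x\le \one,\quad y_P\ge0,\quad (x,y)\in\X.
\end{align*}

To define the hierarchy, identify polynomials that agree on
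\[
\F=\{(x,y)\in\{0,1\}^n\times\R^n:\ y_iz_i=0\ \ \forall i\in[n]\}.
\]
The rules $z_i^2=z_i$ and $y_iz_i=0$ turn any polynomial, without raising its degree, into a combination of the monomials $z^Sy^\gamma$ with $S\cap\supp\gamma=\emptyset$. These monomials are linearly independent on $\F$: in a vanishing combination, set $z$ to the incidence vector of a minimal $S$ that occurs. Let $\cR_d$ be the span of those of degree at most $d$, and $\cR_{d,j}$ the span of those that also have degree at most $j$ in $y$.

A \emph{pseudo-expectation} of level $k\ge1$ is a linear map $L:\cR_{2k}\to\R$ with $L(1)=1$ and
\begin{subequations}\label{eq:pe}
\begin{align}
L(p^2)&\ge0&&\forall p\in\cR_k,\label{eq:moment}\\
L(y_ip^2)&\ge0&&\forall i\in P,\ p\in\cR_{k-1}.\label{eq:local}
\end{align}
\end{subequations}
Level $k$ of the hierarchy is
\begin{align*}
\zeta_k:=\inf\;&L(f)\\
\Las{k}\qquad\text{s.t.}\;&L\text{ is a pseudo-expectation of level }k\\
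&(L(x),L(y))\in\X.
\end{align*}
Thus \Las{1} is Shor's SDP. The formulation in \cite{HGA} is obtained either by taking $P=[n]$, or by taking $P=\emptyset$ and including $y\ge0$ in $\X$. The two choices differ for $k\ge2$, and we cover both.

If $L$ is feasible for \Las{k}, then $(L(x),L(y),L(yy'))$ is feasible for \OP. Indeed, $x_i$ and $z_i$ are squares, $L(yy')\succeq L(y)L(y)'$, and $L(y_i)^2=L(x_iy_i)^2\le L(x_i)L(y_i^2)$. Hence
\[
\zOP\le\zeta_1\le\zeta_2\le\cdots.
\]

Fix $Q$ and $P$. We call an instance $(a,b,\X)$ \emph{regular} if $\X$ contains a point $(\hat x,\hat y)$ with $0<\hat x\le\one$ and $\hat y_P>0$. When \OP{} is feasible, this only excludes side constraints that fix some $x_i$, or some $y_i$ with $i\in P$, at zero. A \emph{least squares instance} has $b\in\range Q$ and $\X=\X_0\times\R^n$. In other words, its objective has the form $\|Ay-c\|^2+a'x$ with $Q=A'A$, and its side constraints involve only $x$.

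Let
\[
J=\{i\in[n]:e_i\in\range Q\},\qquad V=\{v\in\range Q:\ v\ne0,\ v_J=0\},
\]
and assign to each vector $v$ the two weights
\begin{align*}
\omega(v)&=\left\lfloor\frac{|\supp v\setminus P|+\min\{1,|\supp v\cap P|\}}{2}\right\rfloor,\\
\omega_{\ls}(v)&=\min\left\{\left\lfloor\frac{|\supp v|}{2}\right\rfloor,\ |\supp v|-|\{i\in P:v_i>0\}|\right\}.
\end{align*}
If the submatrix $(Q^\dagger)_{JJ}$ is diagonal or empty, define
\[
\kappa=\max\Big\{1,\min_{v\in V}\omega(v)\Big\},\qquad
\kappa_{\ls}=\max\Big\{1,\min_{v\in V}\omega_{\ls}(v)\Big\},
\]
where $\min\emptyset=\infty$. Otherwise, define $\kappa=\kappa_{\ls}=1$.

\begin{theorem}\label{thm:main}
Let $Q\succeq0$, $P\subseteq[n]$ and $k\ge1$.
\begin{enumerate}
\item[(i)] $\zeta_k=\zOP$ for all regular instances if and only if $k\le\kappa$.
\item[(ii)] $\zeta_k=\zOP$ for all regular least squares instances if and only if $k\le\kappa_{\ls}$.
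\end{enumerate}
For $k=1$, regularity is not needed. Above either threshold, equality fails for an instance of the respective class with $\X=\R^{2n}$. In \textup{(i)} it also fails for an instance with $\X=\R^n\times\R^n_+$.
\end{theorem}

The case $k=1$ is the theorem of \cite{HGA}.

\subsection{Removing the higher moments of $y$}
A \emph{reduced} pseudo-expectation of level $k$ is a linear map $L:\cR_{2k,2}\to\R$ with $L(1)=1$ that satisfies \eqref{eq:moment} for $p\in\cR_{k,1}$ and \eqref{eq:local} for $p\in\cR_{k-1,0}$. Let $\cR^i_{d,j}$ be the span of the monomials of $\cR_{d,j}$ that do not contain $z_i$. Since $y_iz_i=0$, it always suffices to check \eqref{eq:local} for polynomials $p$ free of $z_i$.

\begin{lemma}\label{lem:raise}
Let $L$ be a pseudo-expectation, reduced or not, and let $L(x)\le\bar x\le\one$. There is one of the same kind and level that maps $x$ to $\bar x$ and agrees with $L$ on polynomials in $y$.
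\end{lemma}
\begin{proof}
The substitution $\sigma_i:x_i\mapsto1$ maps $\F$ into itself. It acts multiplicatively on polynomials, fixes $y$ and raises no degree. Thus $L\circ\sigma_i$ is a pseudo-expectation of the same kind. A convex combination of $L$ and $L\circ\sigma_i$ maps $x_i$ to $\bar x_i$ and leaves the other first moments unchanged. Repeat for each $i$.
\end{proof}

The next result holds for every $Q$ and $k$. It is a moment analogue of the Newton polytope reduction for sums of squares \cite{Reznick}.

\begin{proposition}\label{prop:reduce}
For a regular instance, $\zeta_k$ equals the infimum of $L(f)$ over the reduced pseudo-expectations of level $k$ with $(L(x),L(y))\in\X$.
\end{proposition}
\begin{proof}
Restricting a pseudo-expectation to $\cR_{2k,2}$ gives one inequality. For the other, let $L$ be reduced with $(L(x),L(y))\in\X$.

Let $\mu$ be the following distribution on $\F$. The pairs $(x_i,y_i)$ are independent, and $x_i=1$ with probability $\hat x_i/2$. Given $x_i=1$, the variable $y_i$ is uniform on a nondegenerate interval with midpoint $2\hat y_i/\hat x_i$, contained in $(0,\infty)$ if $i\in P$. Then $\E_\mu p^2>0$ for $p\ne0$, and $\E_\mu y_ip^2>0$ for $i\in P$ and $p\neq0$ free of $z_i$. Hence, for $0<\epsilon<1$, the map $L_\epsilon=(1-\epsilon)L+\epsilon\E_\mu$ makes the forms in \eqref{eq:pe} positive definite on $\cR_{k,1}$ and $\cR^i_{k-1,0}$, respectively.

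For $d=3,\dots,2k$ in turn, extend $L_\epsilon$ to the monomials of degree exactly $d$ in $y$ by setting it equal to $t_d\E_\mu$ on them. Write $p_j$ for the part of $p$ of degree exactly $j$ in $y$.
\begin{itemize}
\item If $d=2j$ and $p\in\cR_{k,j}$, then $L_\epsilon(p^2)=q_0(p)+t_d\E_\mu p_j^2$.
\item If $d=2j+1$, $i\in P$ and $p\in\cR^i_{k-1,j}$, then $L_\epsilon(y_ip^2)=q_0(p)+t_d\E_\mu y_ip_j^2$.
\end{itemize}
In each case $q_0$ is a quadratic form independent of $t_d$. By induction it is positive definite on $\{p:p_j=0\}$, which is the null space of the second term. Finsler's lemma makes the whole form positive definite for large $t_d$. After step $d=2k$ we have a pseudo-expectation of level $k$.

Finally, use Lemma~\ref{lem:raise} to increase $L_\epsilon(x)$ by $\epsilon\hat x/2$. The first moments become $(1-\epsilon)(L(x),L(y))+\epsilon(\hat x,\hat y)\in\X$, and the objective value tends to $L(f)$ as $\epsilon\to0$.
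\end{proof}

\subsection{Pseudo-expectations on an affine subspace}
The following construction is the main step. It confines $y$ to an affine subspace, however small the means of the indicators are.

\begin{proposition}\label{prop:flat}
Let $K\subseteq\R^n$ be a subspace, $0<\bar x\le\one$ and $\bar y\in\R^n$. Assume that either
\begin{enumerate}
\item[(a)] $\omega(v)\ge k$ for all nonzero $v\in K^\perp$, and $\bar y_P\ge0$; or
\item[(b)] $\omega_{\ls}(v)\ge k$ for all nonzero $v\in K^\perp$.
\end{enumerate}
Then there is a reduced pseudo-expectation $L$ of level $k$ such that $L(x)=\bar x$ and $L\big((v'(y-\bar y))^2\big)=0$ for all $v\in K^\perp$. In case \textup{(a)}, it also satisfies $L(y)=\bar y$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:raise} we may assume $\bar x<\one$. Let $\E$ be the expectation for independent Bernoulli variables $x_i$ with means $\bar x_i$, and let $\pi_S=\E z^S>0$. Put
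\[
K_U=\{g\in K:g_U=0\},\qquad \cU=\{U\subseteq[n]:|U|\le k-1\}.
\]

The coordinate projection $K\to\R^S$ is onto if and only if no nonzero vector of $K^\perp$ is supported in $S$. Under either assumption, all nonzero vectors of $K^\perp$ have at least $2k$ nonzero entries. So for each $S$ with $|S|\le2k-1$ we can choose $w^{(S)}\in\bar y+K$ vanishing on $S$. Define $L_0$ on $\cR_{2k,2}$ by $L_0(z^S)=\pi_S$ for $|S|=2k$, and by
\begin{equation}\label{eq:L0}
L_0\big(z^Sq(y)\big)=\pi_S\,q\big(w^{(S)}\big)
\end{equation}
for $|S|\le2k-1$ and $\deg q\le\min\{2,2k-|S|\}$. This is consistent with $y_iz_i=0$ because $w^{(S)}$ vanishes on $S$. We first select the points $w^{(S)}$ so that \eqref{eq:local} holds, and then modify the part of $L_0$ that is quadratic in $y$ so that \eqref{eq:moment} holds.

\emph{Condition \eqref{eq:local} in case \textup{(a)}.}
If $|S|\le2k-2$, any vector supported in $S\cup P$ has $\omega\le k-1$, so $K\to\R^{S\cup P}$ is onto. For such $S$ we can therefore require $w^{(S)}_i=\bar y_i$ for all $i\in P\setminus S$. We also take $w^{(\emptyset)}=\bar y$. Then $L_0(y)=\bar y$, and $L_0(y_ip^2)=\bar y_i\,\E p^2\ge0$ for $i\in P$ and $p\in\cR^i_{k-1,0}$.

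\emph{Condition \eqref{eq:local} in case \textup{(b)}.}
For each $U\in\cU$ there is $g^{(U)}\in K_U$ that is positive on $P\setminus U$. Otherwise, by Gordan's theorem, $K_U^\perp=K^\perp+\R^U$ contains a nonzero nonnegative vector supported in $P\setminus U$. Some $v\in K^\perp$ agrees with that vector outside $U$. Then $v\ne0$ and $\omega_{\ls}(v)\le|U|<k$, a contradiction.

Now add $(t/\pi_S)\sum_{U\in\cU,\,U\supseteq S}g^{(U)}$ to each $w^{(S)}$. The new point still lies in $\bar y+K$ and vanishes on $S$. For $i\in P$, the value $L_0(y_ip^2)$ increases by
\[
t\sum_{U\in\cU,\ i\notin U}g^{(U)}_i\,p[U]^2 .
\]
By \eqref{eq:mobius}, the sum is positive definite on $\cR^i_{k-1,0}$. Thus \eqref{eq:local} holds for large $t$, and we fix such a choice.

\emph{Condition \eqref{eq:moment}.}
Let $\Pi_U$ be the orthogonal projector onto $K_U$. Define a linear map $\Gamma$ on $\cR_{2k,2}$ that vanishes on $\cR_{2k,1}$ and satisfies
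\[
\Gamma(z^Sy_iy_j)=\sum_{U\in\cU,\ U\supseteq S}(\Pi_U)_{ij}.
\]
Both sides are zero if $i$ or $j$ lies in $S$, so this is consistent. Write $p\in\cR_{k,1}$ as $p=\beta+\alpha'y$, where $\beta\in\cR_{k,0}$ and $\alpha=\sum_{S\in\cU}\alpha^{(S)}z^S$ with $\alpha^{(S)}\in\R^n$. For two such polynomials,
\begin{equation}\label{eq:Gamma}
\Gamma(p\tilde p)=\sum_{U\in\cU}\alpha[U]'\,\Pi_U\,\tilde\alpha[U].
\end{equation}
In particular, $\Gamma(p^2)\ge0$. Consider the subspace
\[
H=\operatorname{span}\{z^S\,v'(y-\bar y):\ S\in\cU,\ v\in K^\perp\}\subseteq\cR_{k,1}.
\]
For $h\in H$ and $p\in\cR_{k,1}$, we have $L_0(hp)=0$ by \eqref{eq:L0} and $\Gamma(hp)=0$ by \eqref{eq:Gamma}. Hence $L_0(p^2)$ and $\Gamma(p^2)$ define quadratic forms on the quotient $\cR_{k,1}/H$.

Suppose that $\Gamma(p^2)=0$. Then $\alpha[U]\perp K_U$ for every $U\in\cU$. As $K_S\subseteq K_U$ for $U\subseteq S$, formula \eqref{eq:mobius} gives
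\[
\alpha^{(S)}\in K_S^\perp=K^\perp+\R^S\qquad\forall S\in\cU.
\]
The component in $\R^S$ contributes nothing to $p$, since $z^Sy_i=0$ for $i\in S$. Therefore $p=\beta_0+h$ with $\beta_0\in\cR_{k,0}$ and $h\in H$. It follows that $L_0(p^2)=\E\beta_0^2$, which is positive unless $p\in H$.

By Finsler's lemma on the quotient, $L=L_0+\tau\Gamma$ satisfies \eqref{eq:moment} on $\cR_{k,1}$ for large $\tau$. It agrees with $L_0$ on $\cR_{2k,1}$, so \eqref{eq:local} and the first moments are preserved. Moreover, $L(h^2)=0$ for all $h\in H$, which gives the remaining assertion.
\end{proof}

\subsection{Inequalities implied by level $k$}
The converse statements rely on two estimates.

\begin{lemma}\label{lem:est}
Let $L$ be a pseudo-expectation of level $k$, let $\ell=v'y$, and let $\epsilon\ge0$. If $|S|\le2k-1$ and $L(x_i)\le\epsilon$ for all $i\in S$, then
\begin{equation}\label{eq:est1}
|L(\ell)-L(\ell z^S)|\le2^{|S|}\sqrt{\epsilon\,L(\ell^2)}.
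\end{equation}
If $|S|\le2k-2$ and $j\in P$, then
\begin{equation}\label{eq:est2}
|L(y_jz^S)|\le L(y_j).
\end{equation}
\end{lemma}
\begin{proof}
The polynomial $1-z^S$ is a signed sum of the $x^U$ with $\emptyset\ne U\subseteq S$. Split such a set $U$ into $U_1$ and $U_2$ with $1\le|U_1|\le k$ and $|U_2|\le k-1$. By the Cauchy--Schwarz inequality,
\[
L(\ell x^U)^2\le L(x^{U_1})\,L(\ell^2x^{U_2})\le\epsilon\,L(\ell^2).
\]
The last step uses that $x_i-x^{U_1}$, for $i\in U_1$, and $\ell^2(1-x^{U_2})$ are squares of elements of $\cR_k$. This proves \eqref{eq:est1}.

For \eqref{eq:est2}, split $S$ into sets $S_1,S_2$ of size at most $k-1$. Since $z^{S_r}$ and $1-z^{S_r}$ equal their own squares, \eqref{eq:local} gives $0\le L(y_jz^{S_r})\le L(y_j)$ for $r=1,2$. Cauchy--Schwarz for the form in \eqref{eq:local} gives $L(y_jz^S)^2\le L(y_jz^{S_1})L(y_jz^{S_2})$.
\end{proof}

\subsection{Proof of the main result}
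Let $N=[n]\setminus J$ and $K=\ker Q$, and let $\Pi$ be the orthogonal projector onto $K$. All vectors of $K$ vanish on $J$, and $\Pi_{jj}>0$ for $j\in N$. The set $V$ consists of the nonzero vectors of $\R^N$ orthogonal to $K$.

For nonempty $S\subseteq J$, the matrix $(Q^\dagger)_{SS}$ is positive definite. Let $B$ be its inverse, which is the shorted operator of $Q$ on $\R^S$ \cite{Anderson}, and let $G=Q^\dagger I_SB$. Then
\begin{equation}\label{eq:G}
I_S'G=I,\qquad QG=I_SB.
\end{equation}
Any $G$ satisfying \eqref{eq:G} also satisfies
\begin{equation}\label{eq:short}
G'QG=B,\qquad Q-I_SBI_S'=(I-GI_S')'Q(I-GI_S')\succeq0.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Steps 1 and 2 show that $\zeta_k\le\zOP$ up to the thresholds. Steps 3--5 show that the thresholds cannot be raised.

\smallskip
\emph{Step 1: $k=1$.} This case is due to \cite{HGA}. We include a direct argument that is valid for every $P$. Let $(x,y,Y)$ be feasible for \OP{} and put $\Sigma=Y-yy'$, so that $x_i\Sigma_{ii}\ge y_i^2(1-x_i)$. Define diagonal matrices $C$ and $D$ by
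\[
C_{ii}=y_i(1-x_i)/\Sigma_{ii},\qquad D_{ii}=x_i(1-x_i)-C_{ii}^2\Sigma_{ii}\ge0.
\]
If $\Sigma_{ii}=0$, then $y_i(1-x_i)=0$ and we set $C_{ii}=0$. Assign to the variables $(y,x)$ the given means and the covariance matrix
\[
\begin{pmatrix}\Sigma&\Sigma C\\ C\Sigma&C\Sigma C+D\end{pmatrix}\succeq0.
\]
The resulting moments respect $x_iy_i=y_i$ and $x_i^2=x_i$. They define a feasible solution of \Las{1} with the same objective value.

\smallskip
\emph{Step 2: $2\le k\le\kappa$ in \textup{(i)}, or $2\le k\le\kappa_{\ls}$ in \textup{(ii)}.}
Let $(\bar x,\bar y,Y)$ be feasible for \OP. By regularity, $(\hat x,\hat y,\hat y\hat y'+tI)$ is feasible for large $t$. Mixing with this point changes the objective arbitrarily little, so we may assume $\bar x>0$.

Take $S=J$ in \eqref{eq:G}; if $J=\emptyset$, all terms indexed by $J$ below are absent. Since $k\ge2$, the matrix $B$ is diagonal. By \eqref{eq:short},
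\begin{equation}\label{eq:lower}
\ip{Q}{Y}=\bar y'Q\bar y+\ip{Q}{Y-\bar y\bar y'}\ge\bar y'Q\bar y+\sum_{i\in J}B_{ii}\,\bar y_i^2\Big(\frac1{\bar x_i}-1\Big).
\end{equation}
In (i), no vector of $V$ is supported in $P$, so $K\to\R^{P\cap N}$ is onto. In that case we add vectors of $K$ to the columns of $G$ to make the rows indexed by $P\cap N$ vanish. This preserves \eqref{eq:G}.

Let $\xi_i$, $i\in J$, be independent Bernoulli variables with means $\bar x_i$. Put $\Delta_i=\bar y_i(\xi_i/\bar x_i-1)$ and $\eta=\bar y+G\Delta$. Then $\E\eta=\bar y$, and $\eta_i=\bar y_i\xi_i/\bar x_i$ for $i\in J$. By \eqref{eq:short}, $\E\,\eta'Q\eta$ equals the right-hand side of \eqref{eq:lower}. We have $\eta_{P\cap J}\ge0$, and in (i) also $\eta_{P\cap N}=\bar y_{P\cap N}\ge0$.

For each outcome $\xi$, apply Proposition~\ref{prop:flat} on the index set $N$ to $K$, $\bar x_N$ and $\eta_N$. Use case (a) for (i) and case (b) for (ii). Extend the resulting map to all variables by substituting $(x_J,y_J)=(\xi,\eta_J)$; if $N=\emptyset$, this is just evaluation at $(\xi,\eta)$. We obtain a reduced pseudo-expectation $L_\xi$ with
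\[
L_\xi\big((v'(y-\eta))^2\big)=0\qquad\forall v\in\range Q.
\]
By Cauchy--Schwarz, $L_\xi(v'y)=v'\eta$ for these $v$. Hence $L_\xi(y'Qy)=\eta'Q\eta$.

The average $L=\E L_\xi$ is a reduced pseudo-expectation with $L(x)=\bar x$ and $L(y'Qy)\le\ip{Q}{Y}$. In (i), $L(y)=\bar y$. In (ii), $L(b'y)=b'\bar y$ because $b\in\range Q$, and $\X$ does not restrict $L(y)$. In both cases $(L(x),L(y))\in\X$ and $L(f)\le a'\bar x+b'\bar y+\ip{Q}{Y}$. Proposition~\ref{prop:reduce} yields $\zeta_k\le\zOP$.

\smallskip
\emph{Step 3: failure at level two if $(Q^\dagger)_{JJ}$ is not diagonal.}
After relabeling, $1,2\in J$ and $(Q^\dagger)_{12}\ne0$. Take $S=\{1,2\}$ in \eqref{eq:G}, so that $B_{12}\ne0$. Let $y^0=e_1-G(1,0)'$, and note that $y^0_S=0$. Consider the least squares objective
\[
f=(y-y^0)'Q(y-y^0)+4B_{11}(x_1-y_1)+Mx_2,
\]
where $M$ is so large that $q(y):=y_S'By_S-4B_{11}y_1+M$ is nonnegative everywhere. On $\F$,
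\[
f=(y-y^0)'(Q-I_SBI_S')(y-y^0)+B_{11}z_2(y_1-2x_1)^2+x_2\,q(y)+4B_{11}x_1x_2 .
\]
Each term is a sum of squares of elements of $\cR_2$, so $\zeta_2\ge0$.

On the other hand, let $x=(\frac12,0,1,\dots,1)$, $y=e_1$ and $Y=e_1e_1'+gg'$, where $g=G(1,-B_{12}/B_{22})'$. Since $Y_{11}=2$, this point is feasible for \OP{} with $\X=\R^{2n}$ or $\X=\R^n\times\R^n_+$. Its objective value is
\[
B_{11}+\Big(B_{11}-\frac{B_{12}^2}{B_{22}}\Big)-2B_{11}<0 .
\]

\smallskip
\emph{Step 4: failure of \textup{(i)} if $k\ge2$ and $\omega(v)<k$ for some $v\in V$.}
Scale $v$ so that $Q\succeq vv'$, and let $\ell=v'y$. Let $S=\supp v\setminus P$ if this set is nonempty. Otherwise, let $S$ consist of one element of $\supp v$. Then $S\subseteq N$, $\supp v\setminus S\subseteq P$ and $|S|\le2k-1$. Moreover, $|S|\le2k-2$ unless $S=\supp v$.

Fix $i\in S$ and put $\bar y=e_i+\theta\one$ with $\theta=|v_i|/(4\|v\|_1)$. Let $\bar x$ equal $\frac12$ on $J$ and $\epsilon\in(0,1)$ on $N$. For large $t$, the matrix
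\[
Y=\bar y\bar y'+\sum_{j\in J}\bar y_j^2e_je_j'+t\Pi
\]
makes $(\bar x,\bar y,Y)$ feasible for \OP{} with either choice of $\X$. The value $\ip{Q}{Y}$ depends on neither $t$ nor $\epsilon$.

Let $\phi(x,y)$ be the infimum of $L(y'Qy)$ over the pseudo-expectations of level $k$ whose first moments are the point $(x,y)$. If $L$ has first moments $(\bar x,\bar y)$, then $|L(\ell)|\ge3|v_i|/4$. Also $|L(\ell z^S)|\le|v_i|/4$, by \eqref{eq:est2} and because $y_jz^S=0$ for $j\in S$. So \eqref{eq:est1} gives
\[
\phi(\bar x,\bar y)\ge\frac{v_i^2}{4^{|S|+1}\epsilon}.
\]
Fix $\epsilon$ so small that this exceeds $\ip{Q}{Y}$.

The function $\phi$ is convex and nonnegative. It is finite on the open set $(0,1)^n\times(0,\infty)^n$, since every point there is the mean of a finitely supported distribution on $\F\cap\{y\ge0\}$. Hence $\phi$ has a subgradient $-(a,b)$ at $(\bar x,\bar y)$. For these $a$ and $b$,
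\[
\zeta_k=a'\bar x+b'\bar y+\phi(\bar x,\bar y)>a'\bar x+b'\bar y+\ip{Q}{Y}\ge\zOP.
\]

\smallskip
\emph{Step 5: failure of \textup{(ii)} if $k\ge2$ and $\omega_{\ls}(v)<k$ for some $v\in V$.}
Again assume $Q\succeq vv'$ and let $\ell=v'y$. For a vector $y^0$ with $y^0_P\ge0$, chosen below, take $\X=\R^{2n}$ and
\[
f=\sum_{j\in N}x_j+(y-y^0)'Q(y-y^0).
\]
The points with $x_J=\one$, $x_N=\epsilon\one$, $y=y^0$ and $Y=yy'+t\Pi$, for large $t$, show that $\zOP=0$. Suppose that $\zeta_k=0$, and take pseudo-expectations $L_r$ with $L_r(f)\to0$. Then $L_r(x_j)\to0$ for $j\in N$, and $L_r((\ell-v'y^0)^2)\to0$. Thus $L_r(\ell)\to v'y^0$ and $L_r(\ell^2)$ is bounded. By \eqref{eq:est1},
\begin{equation}\label{eq:limit}
L_r(\ell z^S)\to v'y^0\qquad\text{for all }S\subseteq N\text{ with }|S|\le2k-1.
\end{equation}
Let $U=\supp v\setminus\{j\in P:v_j>0\}$. At least one of the following cases occurs, and each leads to a contradiction.
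\begin{itemize}
\item $|\supp v|\le2k-1$. Choose $y^0=e_i$ with $v_i\ne0$. For $S=\supp v$ we have $\ell z^S=0$, contradicting \eqref{eq:limit}.
\item $1\le|U|\le k-1$. Choose $y^0=-v_ie_i$ with $i\in U$, so that $y^0_P\ge0$ and $v'y^0<0$. By \eqref{eq:local}, $L_r(\ell z^U)\ge0$, contradicting \eqref{eq:limit}.
\item $U=\emptyset$. Choose $y^0=e_i$ with $v_i>0$. For every $j\in\supp v$, \eqref{eq:local} and \eqref{eq:limit} give
\[
0\le v_jL_r(y_j)\le L_r(\ell x_j)=L_r(\ell)-L_r(\ell z_j)\to0.
\]
Summing over $j$ yields $L_r(\ell)\to0$, whereas $v'y^0>0$.
\end{itemize}
Therefore $\zeta_k>\zOP$.
\end{proof}

We now evaluate the thresholds in the cases mentioned in the introduction.

\begin{corollary}\label{cor:cases}
\leavevmode
\begin{enumerate}
\item[(a)] Let $Q=A'A+\diag(d)$, where any $m$ columns of $A\in\R^{m\times n}$ are linearly independent, $d\ge0$ has $s$ nonzero entries, $m\ge1$ and $m+s<n$. If $P=\emptyset$, then $\kappa=\kappa_{\ls}=\lfloor(n-m-s+1)/2\rfloor$.
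\item[(b)] Let $Q=A'A$, where $A\in\R^{m\times n}$ has independent standard Gaussian entries and $1\le m=o(n)$. For any $P$, $\kappa_{\ls}/n\to1/2$ in probability.
\item[(c)] Let $Q$ be nondiagonal. If $Q\succ0$, then $\kappa=\kappa_{\ls}=1$. If $P=[n]$, then $\kappa=1$.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) With $S=\supp d$, we have $\range Q=\range A'+\R^S$. A nonzero vector of $\range A'$ has at most $m-1$ zeros, and any $m-1$ zeros can be prescribed. Hence $J=S$, and the smallest support in $V$ has size $n-s-m+1\ge2$. The columns of $A$ outside $S$ span $\R^m$, so there is $G$ with $I_S'G=I$ and $AG=0$. Then $(Q^\dagger)_{SS}\diag(d_S)=I_S'Q^\dagger QG=I$, so $(Q^\dagger)_{JJ}$ is diagonal.

(b) For large $n$, almost surely $A$ is as in (a) and $J=\emptyset$. Clearly $\kappa_{\ls}\le n/2$. Let $\nu$ be the least number of negative entries of a vector of $V$. As $V=-V$, every $v\in V$ has $|\supp v|\ge2\nu$, and so $\kappa_{\ls}\ge\nu$. Every vector of a subspace is a sum of vectors of minimal support whose signs conform to its own. Thus $\nu$ is attained by a vector with $m-1$ zeros. Each set of $m-1$ columns determines two such vectors up to positive scaling. Conditionally on these columns, the other $n-m+1$ signs of each vector are independent and uniform. By Hoeffding's inequality, for fixed $\tau>0$,
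\[
\Pr\Big[\nu\le\frac{n-m+1}2-\tau n\Big]\le2\binom n{m-1}e^{-2\tau^2n}\to0 .
\]

(c) If $V=\emptyset$, which holds when $Q\succ0$, then $\range Q=\R^J$ and $(Q^\dagger)_{JJ}=(Q_{JJ})^{-1}$ is not diagonal. If $V\ne\emptyset$ and $P=[n]$, then $\omega=0$ on $V$.
\end{proof}

\section{Lasserre's hierarchy vs. the mixed-integer problem}

We next determine the level at which the hierarchy is guaranteed to solve \QI. For $P=\emptyset$, the upper bound adapts the method of Fawzi, Saunderson and Parrilo \cite{FSP} from the hypercube to the set $\F$. That method decomposes a banded Gram matrix and multiplies the pieces of high degree by a character. For $P\ne\emptyset$, the lower bound adapts the covering knapsack example of \cite{Cheung,KLM}.

\begin{theorem}\label{thm:exact}
Let $n\ge2$ and $\X=\R^{2n}$. Put $k=\lfloor n/2\rfloor+1$ if $P=\emptyset$, and $k=n$ otherwise. Then $\zeta_k$ equals the optimal value of \QI{} for all $a$, $b$ and $Q\succeq0$. Moreover, there is a least squares instance with $Q$ of rank one whose optimal value is $1$, while $\zeta_{k-1}=\zOP=0$.
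\end{theorem}
\begin{proof}
Let $\lambda$ be the optimal value of \QI. Since $\zeta_k\le\lambda$, we may assume for the first claim that $\lambda$ is finite. For $u\in\{0,1\}^n$, let $\delta_u=\prod_{i:u_i=1}x_i\prod_{i:u_i=0}z_i$ be the indicator function of $x=u$.

\smallskip
\emph{Exactness for $P=\emptyset$.} Put $y_0=1$. Define a symmetric matrix $M(u)$, indexed by $0,\dots,n$, by
\[
M_{00}(u)=a'u-\lambda,\qquad M_{0i}(u)=b_iu_i/2,\qquad M_{ij}(u)=Q_{ij}u_iu_j\qquad(i,j\in[n]).
\]
Since $f\ge\lambda$ on $\F$, each $M(u)$ is PSD. On $\F$,
\[
f-\lambda=\sum_u\sum_{i,j=0}^nM_{ij}(u)\,(y_i\delta_u)(y_j\delta_u).
\]
Let $\chi_S=\prod_{i\in S}(2x_i-1)$. Define $\psi_{0,S}=\chi_S$ for all $S\subseteq[n]$, and $\psi_{i,S}=2y_i\chi_S$ for $i\in S$. As $y_i\chi_S=y_i\chi_{S\setminus\{i\}}$, every $\psi_{i,S}$ lies in $\cR_{|S|}$. The Fourier expansion $\delta_u=2^{-n}\sum_S\chi_S(u)\chi_S$ gives
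\[
y_i\delta_u=2^{-n}\sum_{S\ni i}\chi_S(u)\,\psi_{i,S}\qquad\text{if }i\in[n]\text{ and }u_i=1.
\]
Row and column $i$ of $M(u)$ vanish when $u_i=0$. Therefore $f-\lambda=\psi'W\psi$, where
\[
W_{(i,S),(j,U)}=4^{-n}\sum_u\chi_S(u)\chi_U(u)M_{ij}(u).
\]
Each $u$ contributes a PSD matrix, so $W\succeq0$.

We claim that this entry is zero unless $|S|$ and $|U|$ differ by at most one. Up to scaling, it is the Fourier coefficient of $M_{ij}$ at the symmetric difference $S\triangle U$. For $i=j=0$, the claim holds because $M_{00}$ is affine. Otherwise, a nonzero entry requires $S\triangle U\subseteq\{i,j\}\setminus\{0\}$. Since $i\in S\cup\{0\}$ and $j\in U\cup\{0\}$, this forces $S\setminus U\subseteq\{i\}$ and $U\setminus S\subseteq\{j\}$. The claim follows.

Thus $W$ is block tridiagonal when its indices are grouped by $|S|$. A PSD block tridiagonal matrix is a sum of PSD matrices, each supported on two consecutive blocks, as one sees by taking successive Schur complements. Hence $f-\lambda$ is a sum of squares $p^2$, where each $p$ is a combination of the $\psi_{i,S}$ with $|S|\in\{r,r+1\}$ for some $r$.

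If $r<k$, then $p\in\cR_k$. If $r\ge k$, replace $p$ by $\chi_{[n]}p$, which has the same square. It is a combination of terms $y_i\chi_{[n]\setminus S}$, of degree at most $n-k+1\le k$. So $f-\lambda$ is a sum of squares of elements of $\cR_k$, and $\zeta_k\ge\lambda$.

\smallskip
\emph{Sharpness for $P=\emptyset$.} The objective
\begin{equation}\label{eq:rankone}
f=\one'x+(\one'y-1)^2
\end{equation}
has minimum $1$ on $\F$. As in Step~5 above, $\zOP=0$. Theorem~\ref{thm:main} and Corollary~\ref{cor:cases}(a) give $\zeta_{\lfloor n/2\rfloor}=0$.

\smallskip
\emph{Exactness for $P\ne\emptyset$.} With $x=u$ fixed, \QI{} is a convex quadratic program that is bounded below. It has a minimizer $y^*$ and KKT multipliers $\mu_i\ge0$, and for $(u,y)\in\F$,
\[
f(u,y)-\lambda=\big(f(u,y^*)-\lambda\big)+(y-y^*)'Q(y-y^*)+\sum_{i\in P:\,u_i=1}\mu_iy_i.
\]
Multiply by $\delta_u=\delta_u^2$ and sum over $u$. If $u_i=0$, then $y_i\delta_u=0$. If $u_i=1$, then $y_i\delta_u=y_iq=y_iq^2$, where $q\in\cR_{n-1}$ is $\delta_u$ without its factor $x_i$. In particular, $\delta_u$ times an affine function of $y$ lies in $\cR_n$. So $f-\lambda$ is a sum of terms of the two types in \eqref{eq:pe} with $k=n$, and $\zeta_n\ge\lambda$.

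\smallskip
\emph{Sharpness for $P\ne\emptyset$.} Assume $n\in P$, put $m=n-1$, and let
\[
f=\sum_{i\le m}x_i+\Big(1+y_n-\sum_{i\le m}y_i\Big)^2.
\]
As $y_n\ge0$, the optimal value is $1$, and clearly $\zOP\ge0$. Let $0<\theta<2^{-m}$ and $t=1+2^m/\theta$. Let $u\in\{0,1\}^m$ be random, taking each nonzero value with probability $\theta$. Let $L$ be the expectation at the random point of $\F$ given by
\[
x=(u,1),\qquad y=(tu,\ t\one'u-1).
\]
All conditions in \eqref{eq:pe} at level $m$ are immediate, except \eqref{eq:local} for $i=n$. A polynomial $p\in\cR_{m-1}$ becomes a polynomial $p(u)$ of degree less than $m$. Hence $\sum_u(-1)^{\one'u}p(u)=0$, and so $p(0)^2\le2^m\sum_{u\ne0}p(u)^2$. It follows that
\[
L(y_np^2)\ge(t-1)\theta\sum_{u\ne0}p(u)^2-p(0)^2\ge0 .
\]
Finally, $L(f)=\theta m2^{m-1}$ tends to $0$ with $\theta$. Thus $\zeta_{n-1}=\zOP=0$.
\end{proof}

Instance \eqref{eq:rankone} is solved exactly by the rank-one relaxation of \cite{AG}, which replaces $(\one'y)^2$ with $(\one'y)^2/\min\{1,\one'x\}$. Hence, for $P=\emptyset$, even level $\lfloor n/2\rfloor$ of the hierarchy does not dominate this conic quadratic relaxation.

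\section{Conclusion}

The equivalence of the optimal perspective formulation and Shor's SDP extends along Lasserre's hierarchy up to a threshold that is explicit in $Q$ and $P$, and it extends no further. For regression with far fewer observations than features, the threshold is typically close to $n/2$. An SDP with one matrix of order $n+1$ is then as strong as relaxations of exponential size. Our results keep the side constraints $\X$ on the first moments. We leave open how the thresholds change when a specific side constraint, such as a cardinality bound, is given its own localizing matrix.

\end{document}
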